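# On the last-iterate rate of the over-relaxed Douglas–Rachford splitting algorithm with one smooth function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Douglas–Rachford splitting (DRS) method with stepsize $\gamma$ and constant relaxation factor $\lambda\in[1,2]$ for minimizing the sum of an $L$-smooth convex function and a closed convex function. Abbaszadehpeivasti and Zamani conjectured an exact $O(1/N)$ bound on the last objective error for $\gamma L<2\sqrt2-1$ and $\lambda$ below the golden ratio. We determine how far this bound extends when $N$ is large. For $\lambda$ near $2$, we construct a polyhedral example in dimension $N-1$ whose normalized error is at least of order $(\lambda-1)^{2N}\sqrt{2-\lambda+1/N}$. For every fixed $\gamma L$ and all large $N$, the worst case is the maximum of the conjectured value and a term of this order. Hence the conjectured formula is exact up to $\lambda=2-(\ln(N\ln N)+O(1))/(4N)$ and false beyond. At $\lambda=2$, the Peaceman–Rachford method, the worst case is of order $1/\sqrt N$.

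**Keywords:** Douglas–Rachford splitting method, Peaceman–Rachford splitting method, Last iterate, Lower bound

## 1. Introduction

The subject of this paper is the convex composite problem
$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+g(x).\tag{1}$$
The Douglas–Rachford splitting (DRS) method [5, 8] solves it by evaluating the proximal maps of $f$ and $g$ separately; see Algorithm 1. The choice $\lambda=1$ is the classical method, and $\lambda=2$ is the Peaceman–Rachford method.

> **Algorithm 1** (DRS method). Given $\gamma>0$, $\lambda\in(0,2]$ and $w^1\in\mathbb R^n$, compute for $k=1,2,\dots$
>
> i) $x^k=\operatorname{prox}_{\gamma f}(w^k)$,
>
> ii) $y^k=\operatorname{prox}_{\gamma g}(2x^k-w^k)$,
>
> iii) $w^{k+1}=w^k+\lambda(y^k-x^k)$.

**Assumption 1.** The function $f$ is convex and $L$-smooth for some $L>0$, the function $g$ is closed, proper and convex, and (1) has a solution $x^\star$.

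The fixed point associated with $x^\star$ is $w^\star=x^\star+\gamma\nabla f(x^\star)$. We study the worst case
$$\mathcal E_N(\lambda,\gamma L)=\sup\frac{\gamma\,\big(F(y^N)-F(x^\star)\big)}{\|w^1-w^\star\|^2},$$
taken over all dimensions, all problems satisfying Assumption 1 and all $w^1\ne w^\star$. Throughout,
$$\epsilon=2-\lambda,\qquad H=1+(N-1)\lambda,\qquad \Omega=(\lambda-1)^{2N}\sqrt{\epsilon+1/N}.$$
Guided by performance estimation [4], Abbaszadehpeivasti and Zamani [1, Section 5] conjectured that
$$\mathcal E_N(\lambda,\gamma L)=\frac1{4H}\tag{2}$$
whenever $\gamma L<2\sqrt2-1$ and $\lambda<(1+\sqrt5)/2$.

For $f=0$, formula (2) is due to Taylor et al. [12] when $\lambda=1$ and to Wang et al. [13] when $\lambda\le\sqrt2$; see [2, 13] for other relaxation schedules. For general $f$, Davis and Yin [3] obtained the order $1/N$ when $\lambda=1$ and $\gamma L$ is below about $1.247$. The closest work is that of Liu and Hu [9]. They prove (2) for every $N$ when $\gamma L\le2\sqrt2-1$ and $\lambda\in[15/16,25/16]$, and for $N\ge2$ when $\gamma L\le15/7$ and $\lambda=1$. They also show that larger stepsizes than those conjectured fail at $N=1$, and larger relaxation factors fail at $N=2$.

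Those counterexamples concern the first two iterations only. We identify what limits (2) in long runs. For every value of $\gamma L$ there are $C$ and $N_0$ such that
$$\max\Big\{\frac1{4H},\frac{\Omega}{32}\Big\}\le\mathcal E_N(\lambda,\gamma L)\le\max\Big\{\frac1{4H},\,C\Omega\Big\}\qquad(1\le\lambda\le2,\ N\ge N_0).\tag{3}$$
The lower bound holds for all $N$, already with $f=0$. By (3), neither $2\sqrt2-1$ nor the golden ratio is a barrier for large $N$. The formula breaks down at
$$\lambda=2-\frac{\ln(N\ln N)+O(1)}{4N}.$$
We do not optimize $C$ or $N_0$, and we do not prove (2) for $\lambda<1$ or $N<N_0$.

Section 2 fixes the notation. Section 3 gives a bound that is uniform in $\lambda\in[1,2]$, followed by the example. Section 4 proves the upper bound in (3), and Section 5 locates the critical relaxation factor.

## 2. Terminology and notation

A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $[P]$ for $1$ if the statement $P$ holds and $0$ otherwise. From now on $\lambda\in[1,2]$. The letters $C,C_0,C_1,\dots$ denote positive constants depending only on $\gamma L$, and $C$ may change from line to line.

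In the proofs we scale $f$ and $g$ so that $\gamma=1$. Moving a linear term from $f$ to $g$ shifts $w^\star$ and all $w^k$ by the same vector and leaves $x^k$ and $y^k$ unchanged. We may therefore assume that $x^\star=w^\star=0$, $f(0)=g(0)=0$ and $f,g\ge0$. Put $R=\|w^1\|$, $F_N=F(y^N)$ and
$$p^k=\nabla f(x^k)=w^k-x^k,\qquad r^k=x^k-y^k,\qquad z^k=w^k-r^k=y^k+p^k.$$
Then $w^{k+1}=w^k-\lambda r^k$ and $r^k-p^k\in\partial g(y^k)$. By convexity and [10, Theorem 2.1.5],
$$\begin{aligned}
D^f_j(x)&:=f(x)-f(x^j)-\langle p^j,x-x^j\rangle\ge\tfrac1{2L}\|\nabla f(x)-p^j\|^2,\\
D^g_j(y)&:=g(y)-g(y^j)-\langle r^j-p^j,y-y^j\rangle\ge0.
\end{aligned}$$
We use three nonnegative quantities:
$$Q_{ij}=D^f_j(x^i)+D^g_j(y^i),\qquad A_j=D^f_j(0)+D^g_j(0),\qquad B_j=D^f_j(y^N)+D^g_j(y^N).$$
They satisfy
$$\|p^i-p^j\|^2\le2LQ_{ij},\qquad\|p^j\|^2\le2LA_j,\qquad\|p^j-p^N\|^2\le4L(B_j+B_N).\tag{4}$$
Expanding the definitions gives
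$$B_j=F_N-\langle r^j,y^N\rangle+A_j,\qquad Q_{ij}=A_j-A_i+\langle r^i-r^j,y^i\rangle+\langle p^i-p^j,r^i\rangle.\tag{5}$$
Hence $Q_{ij}+Q_{ji}=\langle r^i-r^j,z^i-z^j\rangle$, and so
$$\|w^i-w^j\|^2-\|w^{i+1}-w^{j+1}\|^2=2\lambda(Q_{ij}+Q_{ji})+\lambda\epsilon\|r^i-r^j\|^2.\tag{6}$$
Similarly, $\langle r^k,z^k\rangle=f(x^k)+g(y^k)+A_k\ge0$. Together with the nonexpansiveness of proximal maps and their reflections, this shows that $w^k$, $r^k$, $z^k$ and $y^k$ have norm at most $R$, and that $A_k\le R^2$.

## 3. Sublinear convergence and a lower bound

When $\lambda=2$, the residual $r^k$ can alternate in sign without decaying. We therefore also track the mean of two consecutive residuals. Let
$$u^k=\tfrac12(r^k+r^{k+1}),\qquad G_k=\|r^k\|^2,\qquad U_k=\|u^k\|^2,\qquad\psi_k=\langle r^k,y^k\rangle-A_k.$$

**Lemma 1.** *The sequences $G_k$ and $U_k$ are nonincreasing. Moreover, for $0\le\theta\le\epsilon$,*
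$$(1+\theta)G_{k+1}\le(1-\theta)G_k+2\theta U_k,\tag{7}$$
$$\lambda U_k\le\psi_k-\psi_{k+1}+C(G_k-G_{k+1})+C(U_k-U_{k+1}),\tag{8}$$
$$B_N+B_{N+1}\le C(G_N-G_{N+1}).\tag{9}$$

*Proof.* We have $w^k-w^{k+1}=\lambda r^k$ and $w^k-w^{k+2}=2\lambda u^k$. Thus (6) gives
$$Q_{k,k+1}+Q_{k+1,k}\le G_k-G_{k+1},\qquad Q_{k,k+2}+Q_{k+2,k}\le4(U_k-U_{k+1}),\tag{10}$$
which proves monotonicity. It also gives
$$G_k-G_{k+1}\ge\tfrac\theta2\|r^k-r^{k+1}\|^2=\theta(G_k+G_{k+1}-2U_k),$$
which is (7).

Next, $y^k-y^{k+1}=(\lambda-1)r^k+r^{k+1}-(p^k-p^{k+1})$. By (5),
$$Q_{k,k+1}=\psi_k-\psi_{k+1}-\lambda U_k-\tfrac\epsilon4\|r^k-r^{k+1}\|^2+\tfrac12(G_k-G_{k+1})+\tfrac1\lambda\langle p^k-p^{k+1},w^k-w^{k+2}\rangle.$$
The vector $p^k$ is the gradient at $w^k$ of the Moreau envelope of $f$, which is convex. Cyclic monotonicity at $w^k,w^{k+1},w^{k+2}$ therefore yields
$$\langle p^k-p^{k+1},w^k-w^{k+2}\rangle\le\langle p^k-p^{k+1},w^k-w^{k+1}\rangle+\langle p^k-p^{k+2},w^k-w^{k+2}\rangle.$$
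By cocoercivity,
$$\langle p^i-p^j,w^i-w^j\rangle\le(1+L)\langle p^i-p^j,x^i-x^j\rangle\le(1+L)(Q_{ij}+Q_{ji}).$$
Now (8) follows from (10) and $Q_{k,k+1}\ge0$.

For (9), write $y^N=x'+(p^{N+1}-p^N)/\lambda$ with $x'=(1-\frac1\lambda)x^N+\frac1\lambda x^{N+1}$. Let $j\in\{N,N+1\}$. The function $D^f_j$ is nonnegative, convex and $L$-smooth, so
$$D^f_j(y^N)\le2D^f_j(x')+L\|p^{N+1}-p^N\|^2\le C(G_N-G_{N+1})$$
by (4) and (10). Finally, $D^g_N(y^N)=0$ and $D^g_{N+1}(y^N)\le Q_{N,N+1}$. ∎

**Theorem 1.** *For every $\gamma L>0$ there is $C$ such that $\mathcal E_N(\lambda,\gamma L)\le C/\sqrt N$ for all $N\ge1$ and $\lambda\in[1,2]$.*

*Proof.* Summing (8) over $k\le N$ gives $NU_N\le CR^2$. By (5) and (9),
$$F_N\le\langle u^N,y^N\rangle+\tfrac12(B_N+B_{N+1})\le\langle u^N,y^N\rangle+C\langle r^N-r^{N+1},u^N\rangle\le CR\sqrt{U_N}.\qquad∎$$

We now turn to the example. Its first $N-1$ points $y^k$ are all optimal. A displacement is passed from one coordinate to the next, while coordinate $0$ carries a large subgradient of alternating sign. At iteration $N$ the displacement reaches coordinate $0$, and the objective jumps. Maxima of affine functions with one new coordinate per iteration are a standard tool for lower bounds; see [6, 10].

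**Theorem 2.** *Let $N\ge2$, $\lambda\in(1,2]$ and $\beta=\lambda-1$. Let $a>0$ satisfy $a-1-\epsilon a^2>0$. For every $\gamma>0$ there are a polyhedral convex function $g:\mathbb R^{N-1}\to\mathbb R$ and a point $w^1$ such that Algorithm 1 with $f=0$ satisfies*
$$\frac{\gamma\,\big(F(y^N)-F(x^\star)\big)}{\|w^1-w^\star\|^2}=\frac{a-1-\epsilon a^2}{a^2+(1+\epsilon a^2)^2\sum_{l=1}^{N-2}\beta^{1-N-l}}.\tag{11}$$

*Proof.* Take $\gamma=1$, and put $b=\epsilon a^2$ and $\phi=a-1-b$. We define vectors $y^k$ and $r^k$ for $1\le k\le N$, with coordinates $0,\dots,N-2$. For $l\ge1$, let $c_l=\beta^{(l+1-N)/2}$ and
$$y^k_l=c_l\,[k>l],\qquad r^k_l=(-\beta)^{k-l-1}c_l\,\big(b+[k\le l]\big).$$
In coordinate $0$, let
$$y^k_0=\epsilon a\,[N-k\text{ is odd}],\quad r^k_0=(-1)^{N-k}a\quad(k<N),\qquad y^N_0=1,\quad r^N_0=a-1.$$
Substitution shows, in each coordinate, that
$$y^{k+1}+r^{k+1}=y^k-\beta r^k\qquad(k<N).\tag{12}$$

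Set $\phi_k=0$ for $k<N$ and $\phi_N=\phi$. We claim that
$$\Delta_{ij}:=\langle r^j,y^j-y^i\rangle\ge\phi_j-\phi_i\qquad\text{for all }i,j.$$
For $l\ge1$ we have $r^j_lc_l=(-1)^{j-l-1}\beta^{j-N}(b+[j\le l])$. These coordinates therefore contribute to $\Delta_{ij}$ an alternating sum of terms of equal size. Adding coordinate $0$ gives the following values.

| Indices | $\Delta_{ij}$ for $i-j$ even | $\Delta_{ij}$ for $i-j$ odd | $\phi_j-\phi_i$ |
|---|---|---|---|
| $i<j<N$ | $0$ | $b\beta^{j-N}-b$ | $0$ |
| $j<i<N$ | $0$ | $(1+b)\beta^{j-N}-b$ | $0$ |
| $i<j=N$ | $\phi$ | $\phi+\epsilon a$ | $\phi$ |
| $j<i=N$ | $(1+b)\beta^{j-N}-a$ | $a-b$ | $-\phi$ |

Since $\beta^{j-N}\ge1$, the claim follows. Define
$$g(y)=\max\Big\{0,\ \max_{1\le j\le N}\big(\phi_j+\langle r^j,y-y^j\rangle\big)\Big\}.$$
By the claim, $g(y^k)=\phi_k$ and $r^k\in\partial g(y^k)$. Thus $y^k=\operatorname{prox}_g(w^k)$ for $w^k=y^k+r^k$. By (12), $w^{k+1}=w^k-\lambda r^k$, so these are the iterates of Algorithm 1.

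The point $y^1$ minimizes $g$, and we take $x^\star=w^\star=y^1$. The final error is $\phi$, and $\|w^1-w^\star\|^2=\|r^1\|^2$ is the denominator in (11). ∎

**Corollary 1.** *For all $N\ge1$, $\lambda\in[1,2]$ and $\gamma L>0$, we have $\mathcal E_N(\lambda,\gamma L)\ge\max\{1/(4H),\Omega/32\}$. For $N\ge2$,*
$$\frac1{2+2\sqrt{N-1}}\le\mathcal E_N(2,\gamma L)\le\frac C{\sqrt N}.\tag{13}$$

*Proof.* The known example $f=0$, $g=|\cdot|$, $\gamma=1$, $w^1=2H$ has $y^N=H$ and gives the value $1/(4H)$; see [12, 13].

Let $a=(\epsilon+1/N)^{-1/2}$, so that $\epsilon a^2\le1$. Suppose first that $a\ge4$. The numerator in (11) is then at least $a/2$, and the sum is at most $\beta^{-2N}\min\{N,1/\epsilon\}\le2a^2\beta^{-2N}$. The ratio is therefore at least $\beta^{2N}/(18a)=\Omega/18$.

If $a<4$, then $N\Omega\le4(1+\epsilon N)e^{-2\epsilon N}\le4$, so $1/(4H)\ge1/(8N)\ge\Omega/32$.

For (13), take $\lambda=2$ and $a=1+\sqrt{N-1}$ in (11), and use Theorem 1. ∎

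The slow rate in (13) does not occur when $f=0$ and $g$ is quadratic. In that case, diagonalization bounds the normalized error by $\max_{0\le t\le1}(1-t)t^{N-1}/8\le1/(8N)$.

## 4. Exact convergence rate for long runs

In this section we show that, for large $N$, formula (2) can fail only when $\Omega$ is at least of order $1/N$.

On the example with $g=|\cdot|$, every residual equals $\hat r=y^N/H$. To keep the constant in (2), we measure all errors as deviations from such a trajectory. Define
$$s_k=\lambda(N-k),\quad t_k=s_k+1,\quad d^k=r^k-\hat r,\quad q^k=p^k-p^N,\quad\tilde z^k=z^k-z^N-s_k\hat r,$$
$$\alpha_k=\langle r^k,\hat r\rangle-F_N/H,\qquad\nu_k=\langle p^k,\hat r\rangle-f(y^N)/H.$$
Then $H\alpha_k=A_k-B_k$ and $H\nu_k=D^f_k(0)-D^f_k(y^N)$, so
$$\alpha_k,\ \nu_k\in[-B_k/H,\ A_k/H].\tag{14}$$
Since $y^i-y^N=\tilde z^i+s_i\hat r-q^i$, the identities (5) become
$$Q_{ij}=B_j-B_i+s_i(\alpha_i-\alpha_j)+\nu_i-\nu_j+\langle d^i-d^j,\tilde z^i\rangle+\langle q^i,d^j\rangle-\langle q^j,d^i\rangle.\tag{15}$$

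For a scalar or vector sequence $\xi$ and $k\le N$, a bar denotes the suffix mean
$$\bar\xi_k=\frac1{t_k}\Big(\lambda\sum_{j=k}^{N-1}\xi_j+\xi_N\Big).$$
It satisfies $\bar\xi_k-\bar\xi_{k+1}=\frac\lambda{t_k}(\xi_k-\bar\xi_{k+1})$. Put
$$v^k=\bar d^k,\qquad\delta^k=v^k-v^{k+1},\qquad\omega_k=\bar\alpha_k+\tfrac12\|v^k\|^2.$$
Summing the updates gives
$$t_kv^k=w^k-z^N-t_k\hat r=\tilde z^k+d^k.\tag{16}$$

Finally, let
$$\theta=\min\Big\{\epsilon,\frac{\ln N}N\Big\},\quad M=\lceil1/\theta\rceil,\quad m=\lceil\sqrt M\rceil,\quad k_0=N-m,\quad\Lambda_0=\bar B_{k_0}+B_N+B_{N+1}.$$
In Lemmas 2–4 we assume
$$\theta N\ge C_0,\qquad N\ge N_0,\qquad F_N>\frac{R^2}{4H}.\tag{17}$$
Here $C_0$, and then $N_0$, are chosen sufficiently large in terms of $L$. The other constants in these lemmas do not depend on $C_0$. Note that $M\le2N/C_0$ and $m\ge\sqrt{N/\ln N}$.

### 4.1. Suffix means

The first lemma shows that a violation of (2) is controlled by the final iterations. It compares each iterate with the mean of its successors. This device is from the last-iterate analysis of Shamir and Zhang [11]; related arguments with moving comparison points appear in [9, 14].

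**Lemma 2.** *Assume (17). There is $C_1$ such that*
$$\Lambda:=\Lambda_0+\sum_{k<k_0,\ \theta t_k<C_1}\|\delta^k\|^2$$
*satisfies*
$$\Big(F_N-\frac{R^2}{4H}\Big)+\bar A_1+\sum_{k\le k_0}\|v^k\|^2+\theta\sum_{k<k_0}t_k\|\delta^k\|^2\le C\Lambda.\tag{18}$$
*Moreover, $\bar B_k\le C\Lambda+H\|v^k\|^2$ for $k\le N/2$.*

*Proof.* Take $i=k$ in (15), form the suffix mean over $j\ge k+1$, and multiply by $\lambda/t_k$. Write $\eta=\bar q^k-\bar q^{k+1}$. By (4), the left side is at least $\frac{t_k}{2L\lambda}\|\eta\|^2$.

By (16), $\tilde z^k=s_kv^{k+1}+t_k(1-1/\lambda)\delta^k$. The first inner product on the right therefore becomes
$$\langle\delta^k,\tilde z^k\rangle=\tfrac{s_k}2\big(\|v^k\|^2-\|v^{k+1}\|^2\big)+\tfrac12\big(1-\tfrac{\epsilon t_k}\lambda\big)\|\delta^k\|^2.$$
The other two become $\langle\eta,v^k+v^{k+1}\rangle-\langle v^k,\bar q^k\rangle+\langle v^{k+1},\bar q^{k+1}\rangle$. Eliminating $\eta$ by Young's inequality, we get
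$$K_k\le K_{k+1}-\lambda\omega_{k+1}+E_k,$$
where
$$K_k=\bar B_k-\bar\nu_k+\langle v^k,\bar q^k\rangle-s_k\omega_k,\qquad E_k=\tfrac12\big(1-\tfrac{\epsilon t_k}\lambda\big)\|\delta^k\|^2+\tfrac{L\lambda}{2t_k}\|2v^{k+1}+\delta^k\|^2.$$
Let $\tau_k=H+s_k\in[H,2H)$ and
$$S_k=\bar A_k-\bar\nu_k+\langle v^k,\bar q^k\rangle+\tfrac H2\|v^k\|^2.$$
Then $K_k=S_k-\tau_k\omega_k$, and the recursion reads
$$\frac{K_k}{\tau_k}\le\frac{K_{k+1}}{\tau_{k+1}}-\frac{\lambda S_{k+1}}{\tau_k\tau_{k+1}}+\frac{E_k}{\tau_k}.\tag{19}$$

By (4), $\|\bar q^k\|^2\le4L\bar A_k+2\|p^N\|^2$. With (14) and $H\ge1+4L$, this gives
$$S_k\ge\tfrac H4\|v^k\|^2-\zeta,\qquad\zeta:=\tfrac2H\|p^N\|^2.$$
Since $p^N=\bar p^{k_0}-\bar q^{k_0}$ and $\bar A_{k_0}\le H\bar A_1/m$, we have $\zeta\le C(\bar A_1/m+\Lambda_0)$. Also,
$$K_{k_0}\le2\bar B_{k_0}+\|\bar q^{k_0}\|^2/(2s_{k_0})\le C\Lambda_0.$$
We may assume $m\ge128L$. Summing (19) then yields, for $k\le k_0$,
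$$\frac H{\tau_k}K_k\le C\Lambda_0+\zeta-\frac1{32}\sum_{j=k+1}^{k_0}\|v^j\|^2+\sum_{j=k}^{k_0-1}\Big(1-\frac{\theta t_j}8\Big)\|\delta^j\|^2.\tag{20}$$

Next we bring in $R$. We have $R^2=4\langle y^N,w^1-y^N\rangle+\|w^1-2y^N\|^2$, and $w^1-2y^N=p^N+Hv^1$ by (16). As $f(y^N)\ge0$,
$$\frac{R^2}{4H}-F_N\ge\nu_N+H\omega_1-\tfrac H4\|v^1\|^2+\tfrac12\langle v^1,p^N\rangle.$$
Insert $H\omega_1=\frac H{\tau_1}(S_1-K_1)\ge\frac12S_1-\zeta-\frac H{\tau_1}K_1$. The multiples of $H\|v^1\|^2$ cancel, and the inner products add up to $\frac12\langle v^1,\bar p^1\rangle\ge-\frac18\bar A_1-L\|v^1\|^2$. For $H\ge4$ we obtain
$$\frac{R^2}{4H}-F_N\ge\tfrac14\bar A_1-\frac H{\tau_1}K_1-\zeta-\Lambda_0-L\|v^1\|^2.\tag{21}$$
With $J=\lceil128L\rceil<k_0$, the Cauchy–Schwarz inequality gives
$$\|v^1\|^2\le\frac2J\sum_{j=2}^{J+1}\|v^j\|^2+2J\sum_{j=1}^J\|\delta^j\|^2.\tag{22}$$
For large $m$ we have $2\zeta\le\frac18\bar A_1+C\Lambda_0$. Combining (20)–(22),
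$$F_N-\frac{R^2}{4H}+\frac{\bar A_1}8+\frac1{64}\sum_{j=2}^{k_0}\|v^j\|^2+\sum_{j<k_0}\Big(\frac{\theta t_j}8-\frac{C_1}{16}\Big)\|\delta^j\|^2\le C\Lambda_0,$$
where $C_1=16(1+2LJ)$. Together with (22), this proves (18).

Finally, $\bar B_k=\bar A_k+\frac H2\|v^k\|^2+\frac H{\tau_k}(K_k-S_k)$, and $\bar A_k\le2\bar A_1$ for $k\le N/2$. The last assertion follows from (18), (20) and $S_k\ge-\zeta$. ∎

### 4.2. Decay of the oscillation

Let $\sigma=2F_N/H-\|\hat r\|^2$, and put $\tilde G_k=G_k-\sigma$, $\tilde U_k=U_k-\sigma$ and $\tilde\psi_k=\psi_k-F_N-s_k\sigma$. Inequalities (7) and (8) remain valid for these quantities, and
$$\tilde G_k=\|d^k\|^2+2\alpha_k,\qquad\tilde U_k=\|u^k-\hat r\|^2+\alpha_k+\alpha_{k+1}.\tag{23}$$

**Lemma 3.** *Assume (17). There is a number $V$ with*
$$V\le Ce^{-2\theta N}\min\{R^2,N\Lambda\}+C\Lambda\ln^2N$$
*such that $\tilde U_{k_0}\le C\theta V$ and $\|d^k\|^2\le V$ for $k_0-C_1M\le k\le N$.*

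*Proof.* Put $\Theta=\Lambda\ln^2N$. By (18), some $k_1\le M$ satisfies
$$\|v^{k_1}\|^2+\theta t_{k_1}\|\delta^{k_1}\|^2\le C\theta\Lambda.$$
Since $d^k=v^k+(t_{k+1}/\lambda)\delta^k$ and $\|d^k\|\le2R$,
$$\|d^{k_1}\|^2\le C\min\{R^2,N\Lambda\}.\tag{24}$$
Lemma 2 also gives $\bar A_{k_1}+\bar B_{k_1}\le C\theta N\Lambda$. Using $\theta N\le\ln N$ and (14), we get
$$\sum_{k=k_1}^N(A_k+B_k)\le CM\Theta,\qquad\sum_{k=k_1}^N(|\alpha_k|+|\nu_k|)\le\frac{CM\Theta}H\le C\Theta.\tag{25}$$
Hence, for a suitable $C_2$, the nonincreasing sequence $V_k=\tilde G_k+C_2\Theta$ satisfies $V_k\ge\|d^k\|^2+\Theta$ for $k_1\le k\le N$. By (23), $|\tilde G_k|+|\tilde U_k|\le CV_k$ for $k_1\le k<N$.

We now bound $\tilde\psi_k$ on average. By (5), $\psi_k=F_N-B_k+\langle r^k,z^k-z^N-q^k\rangle$. By (16), $\|w^k-z^N\|^2=t_k^2(\sigma+2\omega_k)$. Expanding $\|w^k-z^N\|^2-\|w^{k+1}-z^N\|^2$ therefore gives
$$\tilde\psi_k=\frac{t_k^2\omega_k-t_{k+1}^2\omega_{k+1}}\lambda-\frac\epsilon2\tilde G_k-B_k-\langle d^k,q^k\rangle-\nu_k+\nu_N\qquad(k<N).\tag{26}$$
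For $k\ge k_1$, the terms after the fraction have total size at most $C(V_k+B_k)$, by (4) and (25). Moreover, by (18) and (25), any $M$ consecutive indices in $[k_1,k_0]$ include one with $t_k^2|\omega_k|\le CM\Theta$.

Given a window $[i,i+3M]\subseteq[k_1,k_0]$, pick such an index in its first third and another in its last third. Summing (26) between them shows that the mean of $\tilde\psi_k$ there is at most $CV_i$ in absolute value.

Thus, if $k_1\le i\le k_0-7M$, there are $j\in[i,i+3M]$ and $j'\in[i+4M,i+7M]$ with $\tilde\psi_j-\tilde\psi_{j'}\le CV_i$. Sum (8) from $j$ to $j'-1$. Since $\tilde U_k$ is nonincreasing,
$$\tilde U_{i+7M}\le CV_i/M\le C\theta V_i.\tag{27}$$

Inserting (27) in (7), we obtain for $k_1+7M\le k\le k_0$
$$V_{k+1}\le e^{-2\theta}V_k+C_3\theta^2V_{k-7M}+C_3\theta\Theta.$$
Let $\mu=e^{-2\theta}+C_3e^{28}\theta^2$. For large $N$ we have $\mu\le1$, $\mu^{-7M}\le e^{28}$ and $e^{-2\theta}+C_3\theta^2+\theta\le1$. Induction then gives
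$$V_k\le\mu^{k-k_1-7M}V_{k_1}+C_3\Theta\qquad(k_1\le k\le k_0).$$

Take $V=V_{k_2}$ with $k_2=k_0-\lceil C_1+7\rceil M$, which exceeds $k_1$ when $C_0$ is large. Since $\theta^2N\le1$, we get $V\le Ce^{-2\theta N}V_{k_1}+C\Theta$. The bound on $V$ follows from (24) and $V_{k_1}\le\|d^{k_1}\|^2+C\Theta$. The other two assertions follow from (27) and the monotonicity of $V_k$. ∎

### 4.3. The last iterations

The next lemma supplies the factor $\sqrt\theta$, which matches the square root in $\Omega$.

**Lemma 4.** *Assume (17). Then $\Lambda\le C\sqrt\theta\,V$.*

*Proof.* The indices in the sum defining $\Lambda$ satisfy $m<N-k<C_1M$. For these, Lemma 3 gives $\|\delta^k\|=\frac\lambda{t_k}\|d^k-v^{k+1}\|\le2\sqrt V/(N-k)$. The sum is therefore at most $4V/m\le4\sqrt\theta\,V$.

It remains to bound $\Lambda_0$. Put $X=\theta V+m\Lambda_0/H$. For $k_0\le k\le N+1$ we have $B_k\le3m\Lambda_0$, so (14) gives $\alpha_k\ge-3X$ and $-3X\le\nu_k\le\alpha_k+3X$. Since $\tilde U_k\le\tilde U_{k_0}\le CX$, it follows from (23) that
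$$|\alpha_k|+|\nu_k|\le CX\quad(k_0\le k\le N+1),\qquad\|d^k+d^{k+1}\|^2\le CX\quad(k_0\le k\le N).$$
Also $\|d^k\|^2\le V\le m^2X$ for $k_0\le k\le N$. Grouping the terms of $t_kv^k$ in consecutive pairs and using (16), we find
$$\|t_kv^k\|+\|\tilde z^k\|\le Cm\sqrt X\qquad(k_0\le k\le N).$$
By (9) and (23),
$$B_N+B_{N+1}\le C\big(\langle d^N-d^{N+1},d^N+d^{N+1}\rangle+2\alpha_N-2\alpha_{N+1}\big)\le CmX.$$

Now average (15) over $j\in\{N,N+1\}$ and take the suffix mean over $i\ge k_0$. The left side is nonnegative. We bound the terms on the right as follows.

- The terms involving $\alpha$ and $\nu$, and the term $\langle d^j,\tilde z^i\rangle$, contribute at most $CmX$.
- We have $2\lambda\langle d^i,\tilde z^i\rangle\le\|t_iv^i\|^2-\|t_{i+1}v^{i+1}\|^2$ for $i<N$, and $\tilde z^N=0$. So $\langle d^i,\tilde z^i\rangle$ contributes at most $\frac12t_{k_0}\|v^{k_0}\|^2\le CmX$.
- The last two terms contribute $\frac12\langle\bar q^{k_0},d^N+d^{N+1}\rangle-\frac12\langle q^{N+1},v^{k_0}\rangle$, which is at most $C\sqrt{\Lambda_0X}$ by (4).

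Consequently $\Lambda_0\le CmX+C\sqrt{\Lambda_0X}$, and hence
$$\Lambda_0\le CmX=Cm\theta V+Cm^2\Lambda_0/H.$$
As $m^2/H\le8/C_0$, the last term is absorbed when $C_0$ is large. Since $m\theta\le3\sqrt\theta$, the lemma follows. ∎

**Theorem 3.** *For every $\gamma L>0$ there are $C$ and $N_0$ such that, for all $N\ge N_0$ and $\lambda\in[1,2]$,*
$$\mathcal E_N(\lambda,\gamma L)\le\max\Big\{\frac1{4H},\,C\Omega\Big\}.$$

*Proof.* If $\epsilon N<C_0$, then $\Omega\ge e^{-4C_0}/\sqrt N$ for large $N$, and Theorem 1 applies.

Otherwise, suppose that $F_N>R^2/(4H)$. For large $N$, (17) then holds, and $\Lambda>0$ by (18). Since $\sqrt\theta\ln^2N\to0$ uniformly in $\lambda$, Lemmas 3 and 4 give
$$\Lambda\le C\sqrt\theta\,e^{-2\theta N}\min\{R^2,N\Lambda\}.$$
In particular, $1/N\le C\sqrt\theta\,e^{-2\theta N}$. For large $N$ this rules out $\theta=\ln N/N$. Hence $\theta=\epsilon<\ln N/N$, and $\sqrt\theta\,e^{-2\theta N}\le C\Omega$. By (18),
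$$F_N\le\frac{R^2}{4N}+C\Lambda\le C\Omega R^2.\qquad∎$$

Theorem 3 and Corollary 1 prove (3). In particular, for any fixed $\gamma L>0$ and $\lambda\in[1,2)$, formula (2) holds for all sufficiently large $N$.

## 5. The range of the relaxation factor

It remains to find where the two terms in (3) cross.

**Theorem 4.** *For every $\gamma L>0$ there are $K>0$ and $N_1$ such that the following statements hold for $N\ge N_1$.*

*i) If $1\le\lambda\le2-\dfrac{\ln(N\ln N)+K}{4N}$, then $\mathcal E_N(\lambda,\gamma L)=\dfrac1{4H}$.*

*ii) If $2-\dfrac{\ln(N\ln N)}{4N}\le\lambda\le2$, then $\mathcal E_N(\lambda,\gamma L)\ge\dfrac54\cdot\dfrac1{4H}$.*

*Proof.* Write $\epsilon=(\ln(N\ln N)+x)/(4N)$. As $N\to\infty$, we have $H\Omega\to e^{-x/2}$, uniformly for $x$ in bounded sets. Moreover, $H\Omega$ increases with $\lambda$, because
$$\frac{d}{d\lambda}\ln\Omega=\frac{2N}{\lambda-1}-\frac1{2(\epsilon+1/N)}>0.$$

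For i), take $K=2\ln(8C)$, with $C\ge1$ from Theorem 3. Then $C\Omega\le1/(4H)$ for $x\ge K$ and large $N$, and (3) applies.

For ii), suppose first that $x\le-5$. Corollary 1 gives $4H\mathcal E_N\ge H\Omega/8\ge e^{5/2}/8-o(1)>5/4$. For $-5\le x\le0$, use (11) with $a=(3\epsilon)^{-1/2}$. The numerator is $(1+o(1))(3\epsilon)^{-1/2}$, and the denominator is at most $(\frac{16}9+o(1))\beta^{-2N}/\epsilon$. Therefore, for large $N$,
$$4H\mathcal E_N\ge\Big(\frac{3\sqrt3}4-o(1)\Big)e^{-x/2}>\frac54.\qquad∎$$

The largest factor allowed in i) has worst case $(1+o(1))/(8N)$. This is better than the worst case of every smaller factor in $[1,2]$ and of every factor covered by ii). For large $N$, the best constant relaxation factor in $[1,2]$ thus lies in the window of length $K/(4N)$ between the two ranges.

When $f=0$, Algorithm 1 is gradient descent on the Moreau envelope of $g$. The exact rate for the envelope, conjectured in [4] and proved by Kim [7], switches to a quadratic worst case at $2-\lambda=(\ln N+O(1))/(2N)$. Theorem 4 shows that the objective value at $y^N$ keeps its exact rate down to about half of this distance from $2$, where the example of Theorem 2 overtakes it.
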